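\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Smooth Lyapunov Functions and Contractive Metrics for\\ Time-Discounted Incremental Input/Output-to-State Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when time-discounted incremental input/output-to-state stability (i-IOSS) of a discrete-time system on metric spaces can be certified by a continuous Lyapunov function, and when by a metric.
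If the output map is uniformly continuous in the state, uniformly in input and noise, or if an unconstrained disturbance acts additively on the whole state, i-IOSS is equivalent to a one-step contraction estimate in an equivalent metric.
On subsets of $\R^n$, this metric can be chosen such that a rescaling of it is a $C^\infty$ Lyapunov function with any prescribed linear decrease rate.
For arbitrary systems, the existence of a continuous Lyapunov function and of a contractive metric is characterized by two robust versions of i-IOSS, which polynomial examples separate from i-IOSS and from each other.
For bounded state spaces, the metric yields an incrementally stable observer in output injection form on a Banach space.
In general, the metric can be neither Riemannian nor induced by an embedding into a Hilbert space.
\end{abstract}

\section{INTRODUCTION}

Incremental input/output-to-state stability (i-IOSS) is by now the standard detectability assumption in optimization-based state estimation.
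It originates in~\cite{SW97} as a necessary condition for full-order observers.
In discrete time, it is necessary for the existence of any robustly stable estimator~\cite{ART21} and sufficient for robust stability of a suitably designed full information estimator~\cite{KM23}.
The property is usually verified by a Lyapunov function, which also enters the design of moving horizon estimators~\cite{SMKZM23}.

Building on~\cite{AR19}, Kn\"ufer and M\"uller~\cite[Theorem~1]{KM20} prove that a continuous i-IOSS Lyapunov function implies time-discounted i-IOSS for systems on metric spaces with non-additive disturbances.
Allan, Rawlings, and Teel~\cite{ART21} give a converse for systems on subsets of $\R^n$ with outputs $y=h(x)$.
Their Lyapunov function is a value function with linear decrease, and it is continuous under additional continuity assumptions on the model.
A continuous converse function for an integral variant of i-IOSS in continuous time is constructed in~\cite{SM23}, and a smooth one for the non-incremental property in~\cite{CT08}.
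For linear systems, however, much more is true.
The Lyapunov function is a norm of the state difference, and an output injection makes the dynamics contractive in this norm, see the proof of~\cite[Theorem~6]{KM20}.
Already in~\cite{KSW01} it is suggested that a suitable Lyapunov characterization of i-IOSS could lead to an observer construction.
To the best of our knowledge, the available converse theorems for i-IOSS provide neither smoothness nor a triangle inequality.

This paper provides both.
The main result, Theorem~\ref{thm:main} in Section~\ref{sec:metric}, covers all systems whose output map is uniformly continuous in the state (uniformly in input and noise), and all systems with an unconstrained additive process disturbance, whatever their output map.
For these systems, i-IOSS holds if and only if one step of the dynamics contracts an equivalent metric, up to a gain on the input, disturbance, and output differences.
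The metric can be chosen as a rescaling of a Lyapunov function with linear decrease, which is $C^\infty$ on subsets of $\R^n$.
As a preparation, Section~\ref{sec:detect} shows that the converse of~\cite[Theorem~1]{KM20} fails for a planar system with multiplicative measurement noise.
We then strengthen the conclusion of that theorem to a robust form of i-IOSS, which makes it an equivalence without any assumption on the system.
Section~\ref{sec:observer} uses the triangle inequality to construct a contractive output injection on a Banach space when the state space is bounded.
Finally, Section~\ref{sec:quadratic} shows where the analogy with linear systems ends: a smooth, exponentially i-IOSS planar system has no quadratic Lyapunov function in any lifted coordinates, even infinite-dimensional ones.

\section{SETUP}

Let $\X$, $\mathbb{U}$, $\mathbb{W}$, $\mathbb{V}$, $\mathbb{Y}$ be nonempty metric spaces, with all metrics written as $|\cdot,\cdot|$.
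Subsets of $\R^n$ carry the Euclidean metric.
As in~\cite{KM20}, we study
\begin{align}
x(t+1)&=f(x(t),u(t),w(t)), \label{eq:sys}\\
y(t)&=h(x(t),u(t),v(t)) \label{eq:out}
\end{align}
for $t\in\mathbb{N}=\{0,1,\dots\}$, with input $u$, process disturbance $w$, and measurement noise $v$.
The maps $f:\X\times\mathbb{U}\times\mathbb{W}\to\X$ and $h:\X\times\mathbb{U}\times\mathbb{V}\to\mathbb{Y}$ are arbitrary unless stated otherwise.

We collect the signals in $e=(u,w,v,y)\in\mathbb{S}:=\mathbb{U}\times\mathbb{W}\times\mathbb{V}\times\mathbb{Y}$ and equip $\mathbb{S}$ with the maximum of the four metrics.
A tuple $(x,e)$ is \emph{consistent} if $y=h(x,u,v)$, and then $F(x,e):=f(x,u,w)$.
For pairs $p=(x,\chi)$ and $p'=(x',\chi')$ in $\PP:=\X\times\X$, let
\[
|p|:=|x,\chi|,\qquad |p,p'|:=|x,x'|+|\chi,\chi'|,
\]
so that $|p|\le|p'|+|p,p'|$.
A \emph{strip} is a set $\{p\in\PP:|p|\le R\}$ with $R<\infty$.

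\begin{defn}[Steps and Chains]
We write $p\to_s q$, and call this a \emph{step}, if there are consistent $(x,e)$ and $(\chi,e')$ with
\[
p=(x,\chi),\qquad q=(F(x,e),F(\chi,e')),\qquad s=|e,e'|.
\]
A \emph{chain} of length $t\in\mathbb{N}$ is a sequence $p_0\to_{s_0}p_1\to_{s_1}\dots\to_{s_{t-1}}p_t$.
\end{defn}

Thus, a chain is a finite piece of two solutions of \eqref{eq:sys}--\eqref{eq:out}, and $s_j$ is their largest signal difference at time $j$.

\begin{defn}[Comparison Functions]
The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$, and $\Kinf$ of the unbounded ones.
The class $\KL$ consists of the functions $\beta:[0,\infty)\times\mathbb{N}\to[0,\infty)$ that are of class $\mathcal{K}$ in the first argument and non-increasing with limit zero in the second.
We call $\kappa\in\Kinf$ \emph{contractive} if $\kappa(r)<r$ for all $r>0$.
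\end{defn}

The iterates $\kappa^t(r)$ of a contractive $\kappa$ define a $\KL$-function.
By Sontag's lemma~\cite[Proposition~7]{S98}, each $\beta\in\KL$ (interpolated linearly in $t$) satisfies $\beta(r,t)\le\theta_1(\theta_2(r)e^{-t})$ for some $\theta_1,\theta_2\in\Kinf$.
With $a_1:=(\theta_1^{-1})^{\ln16}$ and $a_2:=a_1+\theta_2^{\ln16}$, where the powers are pointwise, we obtain $\Kinf$-functions $a_1\le a_2$ such that
\begin{equation}\label{eq:sontag}
a_1(\beta(r,t))\le16^{-t}a_2(r).
\end{equation}

\section{NONLINEAR DETECTABILITY}\label{sec:detect}

We first restate the notions of~\cite{KM20} in terms of steps.
The separate gains used there for $u$, $w$, $v$, and $y$ are merged into one by taking their maximum or their sum, which gives equivalent definitions.

\begin{defn}[Time-Discounted i-IOSS]
System \eqref{eq:sys}--\eqref{eq:out} is \emph{time-discounted i-IOSS} if there is $\beta\in\KL$ such that every chain satisfies
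\begin{equation}\label{eq:ioss}
|p_t|\le\max\Big\{\beta(|p_0|,t),\ \max_{1\le\tau\le t}\beta(s_{t-\tau},\tau)\Big\}.
\end{equation}
\end{defn}

\begin{defn}[i-IOSS Lyapunov Function]
A function $V:\PP\to[0,\infty)$ is an \emph{i-IOSS Lyapunov function} if there are $\alpha_1,\alpha_2,\alpha_3,\rho\in\Kinf$ such that
\begin{align}
\alpha_1(|p|)&\le V(p)\le\alpha_2(|p|) &&\text{for all }p\in\PP, \label{eq:bounds}\\
V(q)&\le V(p)-\alpha_3(V(p))+\rho(s) &&\text{for all steps }p\to_sq. \label{eq:diss}
\end{align}
It has \emph{rate} $\lambda\in(0,1)$ if $\alpha_3(r)=(1-\lambda)r$.
\end{defn}

Theorem~1 of~\cite{KM20} states that a continuous i-IOSS Lyapunov function implies time-discounted i-IOSS.\footnote{That statement asks for $\mathcal{K}$-functions. Its proof inverts $\alpha_1$ and $\alpha_3$ on $[0,\infty)$, so we read them as $\Kinf$-functions.}
As in its proof, \eqref{eq:diss} implies
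\begin{equation}\label{eq:max}
V(q)\le\max\{\kappa(V(p)),\gamma(s)\}\qquad\text{for all steps }p\to_sq
\end{equation}
with $\kappa$ contractive and $\gamma\in\Kinf$.
Indeed, take
\[
\kappa(r):=\tfrac12r+\tfrac12\max_{0\le r'\le r}\{r'-\tfrac12\alpha_3(r')\},\qquad \gamma(s):=\alpha_3^{-1}(2\rho(s))+\rho(s).
\]
If $2\rho(s)\le\alpha_3(V(p))$, then $V(q)\le\kappa(V(p))$, and otherwise $V(q)\le\gamma(s)$.

In the presence of non-additive noise, the converse of that theorem is false.

\begin{prop}\label{prop:counter}
The system $x_1^+=x_1$, $x_2^+=0$, $y=x_1+vx_2$ with $x\in\R^2$ and $v\in\R$ satisfies \eqref{eq:ioss} with $\beta(r,t)=2^{1-t}r$, but it has no continuous i-IOSS Lyapunov function.
\end{prop}

\begin{proof}
We have $|p_1|\le|p_0|$.
For $t\ge2$, we have $x(t)=(y(t-1),0)$ and thus $|p_t|\le s_{t-1}$.
This gives \eqref{eq:ioss}.
Choosing $v=k$ for both solutions yields the steps
\[
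\big((1,-1/k),(0,0)\big)\to_0q:=\big((1,0),(0,0)\big),\qquad k\ge1.
\]
The pairs on the left converge to $q$.
For continuous $V$, \eqref{eq:diss} therefore gives $\alpha_3(V(q))\le0$, which contradicts \eqref{eq:bounds}.
\end{proof}

In this example, arbitrarily small perturbations of $x_2$ after each step can hide $x_1$ from the output forever.
The next definition excludes this effect.
It adapts the idea of Teel and Praly~\cite{TP00} and of Kellett and Teel~\cite{KT05}, who relate smooth Lyapunov functions to robustness of $\KL$-estimates for differential and difference inclusions.

\begin{defn}[Robust i-IOSS]
A \emph{margin} is a continuous function $\delta:\PP\to[0,\infty)$ with $\delta(q)>0$ whenever $|q|>0$.
It is \emph{uniform} if it has a positive lower bound on each set $\{q:a\le|q|\le b\}$ with $0<a\le b<\infty$.
A \emph{$\delta$-step} $p\rightsquigarrow_sq$ means that $p\to_sq'$ for some $q'$ with $|q,q'|\le\delta(q)$.
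The system is \emph{(uniformly) robustly i-IOSS} if there are a (uniform) margin $\delta$ and $\beta\in\KL$ such that \eqref{eq:ioss} holds along all chains of $\delta$-steps.
\end{defn}

Every step is a $\delta$-step, so both properties imply time-discounted i-IOSS.
Hence, the following lemma strengthens~\cite[Theorem~1]{KM20}.

\begin{lem}\label{lem:direct}
Let $V$ satisfy \eqref{eq:bounds} and \eqref{eq:max}.
If $V$ is continuous, the system is robustly i-IOSS.
If $V$ is uniformly continuous on every strip, the system is uniformly robustly i-IOSS.
\end{lem}

\begin{proof}
Let $\theta(r):=\frac12(r+\kappa^{-1}(r))$.
Then $\theta(r)>r$ for $r>0$, and $\tilde\kappa:=\theta\circ\kappa$ is contractive.
Call $\eta\in[0,1]$ admissible for $q$ if $V(q_1)\le\theta(V(q_2))$ for all $q_1,q_2$ at distance less than $\eta$ from $q$.
Let $2\delta(q)$ be the supremum of the admissible numbers.
If $\eta$ is admissible for $q$, then $\max\{0,\eta-|q,q'|\}$ is admissible for $q'$.
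Hence, $\delta$ is Lipschitz.

For $0<a\le b$, compactness gives $\varepsilon\in(0,\alpha_1(a))$ with $r+\varepsilon\le\theta(r-\varepsilon)$ for all $r\in[\alpha_1(a),\alpha_2(b)]$.
If $a\le|q|\le b$, then $\eta\le1$ is admissible as soon as $|V-V(q)|\le\varepsilon$ on the $\eta$-ball around $q$.
Thus, $\delta$ is a margin if $V$ is continuous, and a uniform margin if $V$ is uniformly continuous on strips.

By construction, $|q,q'|\le\delta(q)$ implies $V(q)\le\theta(V(q'))$.
Every $\delta$-step $p\rightsquigarrow_sq$ therefore satisfies
\[
V(q)\le\tilde\kappa\big(\max\{V(p),\kappa^{-1}(\gamma(s))\}\big).
\]
Induction gives \eqref{eq:ioss} with $\beta(r,t):=\alpha_1^{-1}\big(\tilde\kappa^t(\max\{\alpha_2(r),\kappa^{-1}(\gamma(r))\})\big)$.
\end{proof}

The converse direction starts from the value function of~\cite{ART21}, see also~\cite{SM23}, applied here to $\delta$-steps.
This function need not be continuous.

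\begin{lem}\label{lem:value}
Let $\delta$ be a margin or $\delta\equiv0$, let \eqref{eq:ioss} hold along all chains of $\delta$-steps, and choose $a_1,a_2$ as in \eqref{eq:sontag}.
Then each such chain satisfies
\begin{equation}\label{eq:J}
J:=4^ta_1(|p_t|)-\sum_{j=0}^{t-1}4^ja_2(s_j)\ \le\ 4^{-t}a_2(|p_0|)-\frac34\sum_{j=0}^{t-1}a_2(s_j).
\end{equation}
The supremum $V_0(p)$ of $J$ over all such chains with $p_0=p$ satisfies $a_1(|p|)\le V_0(p)\le a_2(|p|)$ and
\begin{equation}\label{eq:V0}
4V_0(q)\le V_0(p)+a_2(s)\qquad\text{whenever }p\rightsquigarrow_sq.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:sontag} and \eqref{eq:ioss}, $4^ta_1(|p_t|)\le4^{-t}a_2(|p_0|)+\sum_j4^{2j-t}a_2(s_j)$.
Since $2j-t\le j-1$, we obtain \eqref{eq:J} and the upper bound on $V_0$.
The chain of length zero gives the lower bound.
Placing $p\rightsquigarrow_sq$ in front of a chain that starts at $q$ changes $J$ into $4J-a_2(s)$, which proves \eqref{eq:V0}.
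\end{proof}

\begin{thm}[Exact Lyapunov Characterization]\label{thm:lyap}
For every system \eqref{eq:sys}--\eqref{eq:out} and every $\lambda\in(0,1)$, the following statements hold.
\begin{itemize}
\item[(i)] A continuous i-IOSS Lyapunov function exists if and only if the system is robustly i-IOSS.
It can then be chosen symmetric, with rate $\lambda$, and of class $C^\infty$ if $\X=\R^n$.
\item[(ii)] An i-IOSS Lyapunov function that is uniformly continuous on every strip exists if and only if the system is uniformly robustly i-IOSS.
It can then be chosen symmetric, with rate $\lambda$, Lipschitz on every strip, and, if $\X\subseteq\R^n$, as the restriction of a $C^\infty$ function on $\R^{2n}$.
\end{itemize}
\end{thm}

\begin{proof}
Lemma~\ref{lem:direct} shows that robustness is necessary in both cases.
Conversely, let \eqref{eq:ioss} hold with a margin $\delta$.
Reducing $\delta$ preserves \eqref{eq:ioss}, so we may replace $\delta(q)$ by $\min\{\delta(q),|q|/2\}$.
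With $V_0$ from Lemma~\ref{lem:value}, define for $k\in\mathbb{Z}$
\[
B_k:=\{q:V_0(q)>2^k\},\qquad O_k:=\{q':|q,q'|\le\delta(q)\text{ for some }q\in B_k\}.
\]
With $l_k:=a_2^{-1}(2^k)$ and $L_k:=a_1^{-1}(2^k)$, we have
\begin{equation}\label{eq:incl}
\{|q|>L_k\}\subseteq B_k\subseteq\{|q|>l_k\},\qquad B_k\subseteq O_k\subseteq\{|q|>l_k/2\}.
\end{equation}

\emph{Step 1: cut-off functions.}
We construct $b_k:\PP\to[0,1]$ with $b_k=1$ on $B_k$ and $b_k=0$ outside $O_k$.
If $B_k$ is empty, let $b_k:=0$.

In case (i), let $q^*$ lie in the closure of $B_k$.
Then $\delta(q^*)>0$, so continuity of $\delta$ gives $q\in B_k$ with $|q,q^*|<\delta(q)$.
Thus, the closure of $B_k$ lies in the interior of $O_k$.
Urysohn's lemma provides a continuous $b_k$, and a smooth one if $\PP=\R^{2n}$.

In case (ii), let $\eta_k\in(0,1]$ be a lower bound for $\delta$ on $\{l_k\le|q|\le L_k+1\}$.
Suppose that $q\in B_k$ and $|q,q'|<\eta_k$.
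If $|q|\le L_k+1$, then $q'\in O_k$ by definition.
Otherwise $|q'|>L_k$, and $q'\in O_k$ by \eqref{eq:incl}.
Hence, we may take the Lipschitz function $b_k:=\max\{0,1-\dist(\cdot,B_k)/\eta_k\}$.
If $\X\subseteq\R^n$, we instead convolve the indicator function of the open $\eta_k/2$-neighborhood of $B_k$ in $\R^{2n}$ with a mollifier supported in the open $\eta_k/2$-ball, both taken in the norm $\|x\|+\|\chi\|$.
This $b_k$ is smooth and Lipschitz on $\R^{2n}$, has the required values on $\PP$, and vanishes where $\|x-\chi\|\le l_k-1$.

\emph{Step 2: summation.}
Let $c_k:=\lambda^{-k}$ for $k\ge0$.
For $k=-1,-2,\dots$, choose $0<c_k\le\lambda c_{k+1}$ so small that two further conditions hold.
In case (ii), $c_kb_k$ has Lipschitz constant at most $2^k$.
In the smooth cases, its derivatives of order at most $|k|$ are bounded by $2^k$ on the ball of radius $|k|$ around the origin.
Define
\[
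V:=\sum_{k\in\mathbb{Z}}c_kb_k.
\]
As $l_k\to\infty$ for $k\to\infty$, only finitely many terms with $k\ge0$ contribute on each strip, including the strips of $\R^{2n}$ in the smooth cases.
The sum over $k<0$ converges uniformly, is Lipschitz in case (ii), and converges locally uniformly with all derivatives in the smooth cases.
Hence, $V$ has the claimed regularity.

The function $C(r):=\sum_{k:\,2^k<r}c_k$ is non-decreasing, positive for $r>0$, unbounded, and tends to zero as $r\to0$.
It therefore lies between two $\Kinf$-functions $C_-\le C\le C_+$.
By \eqref{eq:incl},
\[
C_-(a_1(|p|))\le V(p)\le C_+(a_2(2|p|)),
\]
which is \eqref{eq:bounds}.

\emph{Step 3: decrease.}
Let $p\to_sq'$ and $b_k(q')>0$.
Then $q'\in O_k$, so $p\rightsquigarrow_sq$ for some $q\in B_k$.
By \eqref{eq:V0}, $V_0(p)+a_2(s)>2^{k+2}$.
Consequently, $b_{k+1}(p)=1$ or $2^k<a_2(s)$.
Summing over $k$ gives
\[
V(q')\le\sum_kc_kb_{k+1}(p)+C(a_2(s))\le\lambda V(p)+C_+(a_2(s)).
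\]
Exchanging the two solutions maps steps to steps.
Thus, $V(x,\chi)+V(\chi,x)$ is symmetric and has all required properties.
\end{proof}

Obtaining regularity from a weighted series is a classical device of converse Lyapunov theory, see~\cite{BM26} for a recent instance.
In the above proof, a step lowers the index of the cut-off functions by one.
This is why the rate $\lambda$ is retained however fast the weights decay, and why neither continuity of $f$ and $h$ nor compactness is needed.

Robustness turns out to be automatic under each of the following assumptions.
\begin{itemize}
\item[(A1)] For each $\varepsilon>0$ there is $\eta>0$ such that $|x,x'|\le\eta$ implies $|h(x,u,v),h(x',u,v)|\le\varepsilon$ for all $u,v$.
\item[(A2)] $\X=\mathbb{W}$ is a normed space and $f(x,u,w)=\bar f(x,u)+w$.
\item[(A3)] The maps $f$ and $h$ are continuous, and $\mathbb{U}$, $\mathbb{W}$, $\mathbb{V}$ are compact.
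\end{itemize}
Note that (A1) imposes nothing on $f$.
Assumption (A2) imposes nothing on $\bar f$ and $h$, so it admits, e.g., quantized outputs.

\begin{prop}\label{prop:auto}
A time-discounted i-IOSS system is uniformly robustly i-IOSS under (A1) or (A2), and robustly i-IOSS under (A3).
\end{prop}

\begin{proof}
Take $V_0$ from Lemma~\ref{lem:value} with $\delta\equiv0$.
It satisfies \eqref{eq:bounds}, and \eqref{eq:max} with $\kappa(r)=r/2$.

Under (A1), we show that $V_0$ is uniformly continuous on strips, so that Lemma~\ref{lem:direct} applies.
The truncation argument follows the continuity proofs in~\cite{ART21,SM23}.
For any $v$, estimate \eqref{eq:ioss} with $t=1$ gives
\[
|f(x,u,w),f(x',u,w)|\le\beta\big(\max\{|x,x'|,|h(x,u,v),h(x',u,v)|\},1\big).
\]
Hence, $f$ is also uniformly continuous in $x$, uniformly in $(u,w)$.
Fix $R,\varepsilon>0$, and let $|p|\le R$ and $V_0(p)>2\varepsilon$.
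Choose a chain from $p$ with $J>V_0(p)-\varepsilon>\varepsilon$.
By \eqref{eq:J}, $4^t\le a_2(R)/\varepsilon$ and $a_2(s_j)\le\frac43a_2(R)$.
Together with \eqref{eq:ioss}, this bounds $t$, all $s_j$, and $|p_t|$ in terms of $R$ and $\varepsilon$ only.
Now start from $p'$ instead of $p$, keeping the inputs, disturbances, and noises of both solutions.
Since $t$ is bounded, the resulting changes of $|p_t|$ and $s_j$ tend to zero with $|p,p'|$, uniformly over all such chains.
As $a_1$ and $a_2$ are uniformly continuous on bounded intervals, there is $\eta=\eta(R,\varepsilon)>0$ such that $J$ changes by at most $\varepsilon$ if $|p,p'|\le\eta$.
Then $V_0(p')\ge V_0(p)-2\varepsilon$, which also holds trivially if $V_0(p)\le2\varepsilon$.
Exchanging $p$ and $p'$ proves uniform continuity on $\{|p|\le R\}$.

Under (A2), consider the uniform margin $\delta(q):=\frac12a_2^{-1}(a_1(|q|))$.
A $\delta$-step $p\rightsquigarrow_sq$ becomes a step $p\to_{s'}q$ with $s'\le s+\delta(q)$ if the perturbation is added to the two process disturbances.
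By \eqref{eq:V0},
\[
4V_0(q)\le V_0(p)+a_2(2s)+a_2(2\delta(q))\le V_0(p)+a_2(2s)+V_0(q).
\]
Thus, $V_0(q)\le\frac23\max\{V_0(p),a_2(2s)\}$.
Induction gives \eqref{eq:ioss} for chains of $\delta$-steps with the $\KL$-function $a_1^{-1}((2/3)^ta_2(2r))$.

Under (A3), let $J_t(p)$ be the supremum of $J$ over the chains of length $t$ from $p$.
It is the maximum of a jointly continuous function over a fixed compact set of signal sequences, so it is continuous.
By \eqref{eq:J} and $J_0\ge0$, we have $0\le V_0(p)-\max_{t\le N}J_t(p)\le4^{-N}a_2(|p|)$.
Hence, $V_0$ is continuous and Lemma~\ref{lem:direct} applies.
\end{proof}

\section{METRIC-BASED i-IOSS FORMULATION}\label{sec:metric}

An i-IOSS Lyapunov function is commonly read as a distance between two states.
This section determines when it can be turned into a metric.

\begin{defn}[i-IOSS Metric]
An \emph{i-IOSS metric} is a metric $d$ on $\X$ for which there are $\alpha_1,\alpha_2,\gamma\in\Kinf$ and a contractive $\kappa$ such that $\alpha_1(|x,\chi|)\le d(x,\chi)\le\alpha_2(|x,\chi|)$ for all $x,\chi\in\X$, and
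\begin{equation}\label{eq:metric}
d\big(F(x,e),F(\chi,e')\big)\le\max\{\kappa(d(x,\chi)),\gamma(|e,e'|)\}
\end{equation}
for all consistent $(x,e)$ and $(\chi,e')$.
\end{defn}

For a single map without inputs and outputs, such metrics are the subject of converses to Banach's contraction principle, see~\cite{M67}.
In that setting, a supremum of distances along trajectories inherits the triangle inequality.
This does not carry over to $V_0$, because the signal differences in \eqref{eq:J} are subtracted.
Metrization by shortest paths as in~\cite{F37} does not suffice either, since it gives a metric that is only comparable to $V$, and this may destroy \eqref{eq:max}.
We therefore look for a metric with exactly the same sublevel sets as $V$.

\begin{prop}\label{prop:metrize}
Let $V:\PP\to[0,\infty)$ be symmetric, satisfy \eqref{eq:bounds}, and be uniformly continuous on every strip.
Then $\phi\circ V$ is a metric on $\X$ for some $\phi\in\Kinf$.
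\end{prop}

\begin{proof}
Call a triple $(x,\chi,z)$ of states \emph{ordered} if $V(\chi,z)\le V(x,\chi)$.
Only the triangle inequality needs proof.
By exchanging $x$ and $z$, it suffices to achieve
\begin{equation}\label{eq:triangle}
\phi(V(x,z))\le\phi(V(x,\chi))+\phi(V(\chi,z))
\end{equation}
for ordered triples.
For these, $|x,z|\le2\alpha_1^{-1}(V(x,\chi))$, and thus $V(x,z)\le\Gamma(V(x,\chi))$ with $\Gamma(r):=\alpha_2(2\alpha_1^{-1}(r))$.

\emph{Step 1: a global modulus.}
Let $t_0:=0$ and $t_{j+1}:=t_j+\Gamma(t_j)+1$.
Let $\phi_0\in\Kinf$ be piecewise linear with nodes $\phi_0(t_j)=\sqrt j$, and set $W:=\phi_0\circ V$.
An ordered triple with $V(x,\chi)\in[t_j,t_{j+1}]$ has $V(x,z)\le t_{j+2}$, so that
\begin{equation}\label{eq:flat}
W(x,z)-W(x,\chi)\le\sqrt{j+2}-\sqrt j.
\end{equation}
For $b\ge0$, let $\omega(b)$ be the supremum of $W(x,z)-W(x,\chi)$ over all ordered triples with $W(\chi,z)\le b$.
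Then $\omega$ is non-decreasing and $0\le\omega\le\sqrt2$.

We claim that $\omega(b)\to0$ as $b\to0$.
Given $\varepsilon>0$, choose $j$ with $\sqrt{j+2}-\sqrt j\le\varepsilon$.
By \eqref{eq:flat}, triples with $V(x,\chi)\ge t_j$ contribute at most $\varepsilon$.
For all other ordered triples, the pairs $(x,\chi)$ and $(x,z)$ lie in the strip with $R=2\alpha_1^{-1}(t_j)$, on which $W$ is uniformly continuous.
The distance between these pairs is $|\chi,z|\le\alpha_1^{-1}(\phi_0^{-1}(b))$.
Hence, they too contribute at most $\varepsilon$ if $b$ is small enough.

\emph{Step 2: a concave rescaling.}
Choose positive numbers $r_k$, $k\in\mathbb{Z}$, with $r_0=1$ and
\[
r_{k+1}\ge3r_k+\omega(r_k).
\]
For negative $k$, this is possible by the claim.
Let $\phi_1\in\Kinf$ be piecewise linear with nodes $\phi_1(r_k)=2^{k/2}$ and with $\phi_1(0)=0$.
From one interval to the next, the increment of $\phi_1$ grows by the factor $\sqrt2$, whereas the length at least doubles, since $r_{k+2}-r_{k+1}\ge2r_{k+1}$.
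Hence, $\phi_1$ is concave.
For $b\in[r_k,r_{k+1}]$, we have $b+\omega(b)\le r_{k+2}$ and therefore
\[
\phi_1(b+\omega(b))\le2\phi_1(r_k)\le2\phi_1(b).
\]
Consider an ordered triple with $a:=W(x,\chi)\ge b:=W(\chi,z)>0$.
Increments of a concave function are non-increasing, so
\[
\phi_1(W(x,z))-\phi_1(a)\le\phi_1(a+\omega(b))-\phi_1(a)\le\phi_1(b+\omega(b))-\phi_1(b)\le\phi_1(b).
\]
This is \eqref{eq:triangle} for $\phi:=\phi_1\circ\phi_0$.
If $b=0$, then $\chi=z$ and \eqref{eq:triangle} is trivial.
\end{proof}

We can now state the main result.

\begin{thm}[Metric Characterization of i-IOSS]\label{thm:main}
For every system \eqref{eq:sys}--\eqref{eq:out}, the following statements are equivalent.
\begin{itemize}
\item[(a)] The system is uniformly robustly i-IOSS.
\item[(b)] The system admits an i-IOSS metric.
\item[(c)] For every $\lambda\in(0,1)$, there are an i-IOSS metric $d$ and $\psi\in\Kinf$ such that $V=\psi\circ d$ is an i-IOSS Lyapunov function with rate $\lambda$, is Lipschitz on every strip, and, if $\X\subseteq\R^n$, is the restriction of a $C^\infty$ function on $\R^{2n}$.
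\end{itemize}
If (A1) or (A2) holds, they are also equivalent to the following.
\begin{itemize}
\item[(d)] The system is time-discounted i-IOSS.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a).
Take $V$ from Theorem~\ref{thm:lyap}(ii) and $\phi$ from Proposition~\ref{prop:metrize}.
By \eqref{eq:bounds} and \eqref{eq:max}, $d:=\phi\circ V$ is an i-IOSS metric with bounds $\phi\circ\alpha_1$ and $\phi\circ\alpha_2$, contractive function $\phi\circ\kappa\circ\phi^{-1}$, and gain $\phi\circ\gamma$.
This gives (c) with $\psi:=\phi^{-1}$.
Clearly, (c) implies (b).
An i-IOSS metric satisfies $|d(p)-d(p')|\le2\alpha_2(|p,p'|)$, so (b) implies (a) by Lemma~\ref{lem:direct}.
Finally, (a) always implies (d), and Proposition~\ref{prop:auto} gives the converse under (A1) or (A2).
\end{proof}

\begin{rem}
Statement (d) does not imply (b) under (A3).
Consider
\[
x^+=(x_1,0,x_3),\qquad y=(x_1+x_2x_3,\,x_3)
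\]
on $\R^3$.
As in Proposition~\ref{prop:counter}, \eqref{eq:ioss} holds with $\beta(r,t)=2^{1-t}r$.
By Proposition~\ref{prop:auto} and Theorem~\ref{thm:lyap}(i), the system is robustly i-IOSS and has a smooth i-IOSS Lyapunov function.
However,
\[
p_k:=\big((1,-1/k,k),(0,0,k)\big)\to_0q_k:=\big((1,0,k),(0,0,k)\big),\qquad k\ge1.
\]
An i-IOSS metric would satisfy $d(p_k)\le d(q_k)+\alpha_2(1/k)\le\kappa(d(p_k))+\alpha_2(1/k)$.
This fails for large $k$, because $d(p_k)\in[\alpha_1(1),\alpha_2(2)]$ and $r-\kappa(r)$ has a positive minimum on this interval.
Together with Proposition~\ref{prop:counter}, this shows that time-discounted, robust, and uniformly robust i-IOSS are three different properties, even for polynomial systems.
\end{rem}

\begin{rem}\label{rem:linear}
Although $V$ in (c) has a linear rate, $\kappa$ in \eqref{eq:metric} cannot be taken linear in general.
The scalar system $x^+=\operatorname{sign}(x)\max\{|x|-1,0\}$, $y=|x|$ satisfies (A1).
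Distinguishing equal and opposite signs shows that the usual distance is an i-IOSS metric with $\kappa(r)=\max\{r-1,r/2\}$ and $\gamma(s)=s$.
Suppose that some i-IOSS metric satisfies $d(q)\le\lambda d(p)+1$ for all steps $p\to_0q$, where $\lambda\in(0,1)$.
The solutions starting at $\pm2t$ have equal outputs and reach $\pm t$ at time $t$.
The triangle inequality gives $d(2t,-2t)\le4t\alpha_2(1)$, so that
\[
\alpha_1(2t)\le4t\lambda^t\alpha_2(1)+\frac1{1-\lambda}.
\]
This is false for large $t$.
\end{rem}

\section{RGAS OBSERVER}\label{sec:observer}

Dynamics that are in output injection form and incrementally input-to-state stable define a robustly globally asymptotically stable (RGAS) observer, see~\cite[Proposition~6.1]{A02} and~\cite[Remark~2]{KM20}.
This section shows that, for bounded $\X$, an i-IOSS metric always produces such dynamics on an enlarged state space.
The proof uses the Fr\'echet--Kuratowski embedding and McShane's extension formula~\cite{McS34}, both of which rely on the triangle inequality.

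\begin{thm}[Contractive Output Injection]\label{thm:observer}
Let $\X$ be bounded.
An i-IOSS metric exists if and only if there are a Banach space $Z$, maps $T:\X\to Z$ and $g:Z\times\mathbb{S}\to Z$, functions $\alpha_1,\alpha_2,\bar\gamma\in\Kinf$, and a contractive $\bar\kappa$ such that
\begin{gather}
\alpha_1(|x,\chi|)\le\|T(x)-T(\chi)\|\le\alpha_2(|x,\chi|), \label{eq:embed}\\
g\big(T(x),u,w,v,h(x,u,v)\big)=T(f(x,u,w)), \label{eq:inject}\\
\|g(z,e)-g(z',e')\|\le\max\{\bar\kappa(\|z-z'\|),\bar\gamma(|e,e'|)\} \label{eq:iiss}
\end{gather}
hold for all arguments.
In particular, for bounded $\X$ and under (A1), this is equivalent to time-discounted i-IOSS.
\end{thm}

\begin{proof}
If \eqref{eq:embed}--\eqref{eq:iiss} hold, then $\|T(x)-T(\chi)\|$ is an i-IOSS metric.
Conversely, let $d$ be an i-IOSS metric and let $D>0$ be an upper bound for $d$.

We first replace $\kappa$ and $\gamma$ by concave functions.
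For $a\in(0,D]$, let $\lambda_a:=\max_{a\le r\le D}\kappa(r)/r$, which lies in $[\kappa(D)/D,1)$.
Define
\[
\bar\kappa(r):=\inf_{0<a\le D}\{\lambda_ar+(1-\lambda_a)a\},\qquad
\bar\gamma(s):=\inf_{a>0}\{(1+D/a)s+\gamma(a)\}.
\]
Both are infima of affine functions with slopes bounded away from zero, and both tend to zero at the origin.
They are therefore concave $\Kinf$-functions.
Choosing $a<r$ shows $\bar\kappa(r)<r$.
Distinguishing arguments below and above $a$ shows $\bar\kappa\ge\kappa$ on $[0,D]$ and $\bar\gamma\ge\min\{\gamma,D\}$.
Hence, \eqref{eq:metric} holds with $\bar\kappa$ and $\bar\gamma$.

Let $Z$ be the space of bounded real functions on $\X$ with the supremum norm, and let $T(x):=d(x,\cdot)$.
Then $\|T(x)-T(\chi)\|=d(x,\chi)$, which gives \eqref{eq:embed}.
Concave $\Kinf$-functions are subadditive, so the right-hand side of \eqref{eq:iiss} defines a metric $m$ on $Z\times\mathbb{S}$.
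For $\xi\in\X$, set
\[
g(z,e)(\xi):=\inf_{(\chi,e')\text{ consistent}}\Big\{d(F(\chi,e'),\xi)+m\big((z,e),(T(\chi),e')\big)\Big\}.
\]
This function of $\xi$ is nonnegative and bounded, so $g(z,e)\in Z$.
The triangle inequality for $m$ gives \eqref{eq:iiss}.
Now let $z=T(x)$ with $(x,e)$ consistent.
By \eqref{eq:metric}, every term in the infimum is at least
\[
d(F(\chi,e'),\xi)+d(F(x,e),F(\chi,e'))\ge d(F(x,e),\xi),
\]
and this value is attained for $(\chi,e')=(x,e)$.
This proves \eqref{eq:inject}.
The last claim follows from Theorem~\ref{thm:main}.
\end{proof}

To obtain an observer, run $z(t+1)=g(z(t),\tilde e(t))$, where $\tilde e$ contains the available inputs and outputs and guesses for $w$ and $v$.
By \eqref{eq:inject}, $T(x(t))$ solves the same recursion with the true signals $e$.
Hence, \eqref{eq:iiss} yields
\[
\|z(t)-T(x(t))\|\le\max\Big\{\bar\kappa^t(\|z(0)-T(x(0))\|),\ \max_{1\le\tau\le t}\bar\kappa^{\tau-1}\big(\bar\gamma(|e(t-\tau),\tilde e(t-\tau)|)\big)\Big\}.
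\]
If $\X$ is complete, then $T(\X)$ is closed, and we can choose $\tilde x(t)\in\X$ with $\|z(t)-T(\tilde x(t))\|\le2\dist(z(t),T(\X))$.
This estimate satisfies $\alpha_1(|x(t),\tilde x(t)|)\le3\|z(t)-T(x(t))\|$.

\begin{rem}
The existence of some RGAS estimator is known from~\cite{KM23}.
The additional content of Theorem~\ref{thm:observer} is the Luenberger structure: the observer contains a copy of the system, and any two of its trajectories obey \eqref{eq:iiss}, even for data that the system cannot generate.
The space $Z$ is infinite-dimensional in general, and no full-order observer on $\X$ is claimed.
Boundedness of $\X$ cannot simply be dropped.
Dividing the segment from $z$ to $z'$ into pieces of length at most one, \eqref{eq:iiss} gives $\|g(z,e)-g(z',e)\|\le\bar\kappa(1)\|z-z'\|+1$, which is impossible for the system of Remark~\ref{rem:linear}.
\end{rem}

\section{QUADRATIC LYAPUNOV FUNCTIONS AND i-IOSS}\label{sec:quadratic}

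For detectable linear systems, a Euclidean norm in suitable coordinates is an i-IOSS metric~\cite{KM20}.
Constructive conditions for nonlinear systems likewise use quadratic forms or Riemannian distances, see, e.g.,~\cite{SMKZM23,SP12}.
In view of Theorem~\ref{thm:main}, one might expect that a quadratic Lyapunov function $\|T(x)-T(\chi)\|^2$ always exists under (A1), provided that the lifting $T$ has sufficiently many coordinates.
This is not the case.
Consider
\begin{equation}\label{eq:planar}
x_1^+=6\sin(x_1+u)+w_1,\qquad x_2^+=x_1+w_2,\qquad y=x_2
\end{equation}
with $x,w\in\R^2$ and $u\in\R$.
This system is analytic and globally Lipschitz, and it satisfies both (A1) and (A2).

\begin{thm}\label{thm:hilbert}
System \eqref{eq:planar} satisfies \eqref{eq:ioss} with $\beta(r,t)=M\mu^tr$ for some $M>0$ and $\mu\in(0,1)$, and thus admits an i-IOSS metric.
However, the following statements hold.
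\begin{itemize}
\item[(i)] There is no continuous injective map $T$ from $\R^2$ into a Hilbert space such that $Q(x,\chi):=\|T(x)-T(\chi)\|^2$ satisfies $Q(q)\le Q(p)$ for all steps $p\to_0q$.
In particular, no i-IOSS Lyapunov function and no i-IOSS metric has the form $\psi(\|T(x)-T(\chi)\|)$ with $\psi\in\Kinf$ and $T$ mapping into a Hilbert space.
\item[(ii)] No i-IOSS metric is locally Lipschitz.
In particular, none is the distance of a continuous Riemannian or Finsler structure.
\end{itemize}
\end{thm}

\begin{proof}
Let $z:=x-\chi$ and $V:=|z_2|+2\max\{0,|z_1|-6|z_2|\}$, which lies between two positive multiples of $\|z\|$.
Along a step with signal difference $s$, we have $|z_2|\le s$ and $|z_2^+-z_1|\le s$.
Moreover, $|z_1^+|\le6|z_1|+7s\le6|z_2^+|+13s$.
Hence,
\[
V^+\le|z_1|+27s\le\tfrac12V+33s\le\max\{\tfrac34V,99s\}.
\]
Induction gives the exponential estimate, and Theorem~\ref{thm:main} gives an i-IOSS metric.

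Call a pair of distinct points \emph{horizontal} if their second coordinates agree.
Since $Q$ and all metrics are symmetric, we may write such a pair as $p=((a+r,b),(a,b))$ with $r=|p|>0$.
Applying the same $u$ and $w$ to both points gives a step with $s=0$ and
\[
z^+=\big(12\sin(r/2)\cos(a+u+r/2),\ r\big).
\]
For $r\le1$, we have $12\sin(r/2)\ge12r\sin(1/2)\ge5r$.
The input $u$ sets the cosine, and $w$ translates the new pair.
Thus, every horizontal $p$ with $|p|=r\le1$ satisfies
\begin{equation}\label{eq:reach}
p\to_0\big((\xi,r),(\xi',0)\big)\qquad\text{whenever }|\xi-\xi'|\le5r.
\end{equation}

(i) Suppose that $T$ exists.
Let $\mathcal{H}$ be the set of horizontal pairs in $[0,5]\times[0,1]$.
By compactness and injectivity, $Q$ has a minimum $c>0$ over those $p\in\mathcal{H}$ with $|p|\ge1$.
For $\varepsilon>0$, define
\[
I:=\inf_{p\in\mathcal{H}}\{Q(p)+\varepsilon\ln(5/|p|)\}\in[0,\infty).
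\]
Let $p\in\mathcal{H}$ with $|p|=r\le1$, and let $\xi,\xi'$ be independent and uniformly distributed on $[0,5r]$.
Set $A:=T(\xi,r)$, $A':=T(\xi',r)$, $B:=T(\xi,0)$, and $B':=T(\xi',0)$.
Expanding the squares gives
\[
\mathrm{E}\|A-B'\|^2=\tfrac12\mathrm{E}\|A-A'\|^2+\tfrac12\mathrm{E}\|B-B'\|^2+\|\mathrm{E}A-\mathrm{E}B\|^2.
\]
By \eqref{eq:reach}, the left-hand side is at most $Q(p)$.
Almost surely, $\|A-A'\|^2$ and $\|B-B'\|^2$ are values of $Q$ on $\mathcal{H}$, and both are at least $I-\varepsilon\ln(5/|\xi-\xi'|)$.
Furthermore,
\[
\mathrm{E}\ln|\xi-\xi'|=\ln(5r)+\int_0^12(1-\sigma)\ln\sigma\,d\sigma=\ln(5r)-\tfrac32.
\]
It follows that $Q(p)\ge I+\varepsilon(\ln r-\frac32)$, i.e.,
\[
Q(p)+\varepsilon\ln(5/|p|)\ge I+\varepsilon\big(\ln5-\tfrac32\big).
\]
As $\ln5>\frac32$, the pairs with $|p|\le1$ stay a fixed amount above the infimum.
Hence, $I$ equals the infimum over the pairs with $|p|\ge1$, and $I\ge c$.
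Letting $\varepsilon\to0$ for fixed $p$ gives $Q(p)\ge c$ on all of $\mathcal{H}$.
This contradicts continuity of $T$.
For the last claim of (i), note that the bounds \eqref{eq:bounds} force $T$ to be continuous and injective.

(ii) Let $d$ be an i-IOSS metric, and let $p$ be horizontal with $|p|=r\le1$.
Apply \eqref{eq:reach} with $\xi=5r$ and $\xi'\in\{0,10r\}$.
By \eqref{eq:metric} and the triangle inequality, $d((10r,0),(0,0))\le2d(p)$.
Iterating, every horizontal pair with $|p|=10^{-k}$ satisfies $d(p)\ge2^{-k}\alpha_1(1)=5^k\alpha_1(1)|p|$.
Hence, $d$ is not locally Lipschitz.
\end{proof}

\begin{rem}
The expansion of squares in the proof of (i) is the negative-type inequality of Schoenberg~\cite{Sch38}.
The logarithmic test function is motivated by Koldobsky~\cite{K09}, who shows that a non-constant continuous positive definite function of a norm can exist only if the logarithm of the norm satisfies a corresponding sign condition.
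In the above proof, $Q$ need be neither translation invariant nor a function of a norm.
\end{rem}

\section{CONCLUSIONS}

The Lyapunov condition of~\cite{KM20} is equivalent to a robust form of time-discounted i-IOSS, which is strictly stronger than i-IOSS itself.
Under uniform continuity of the output map (A1) or additive process disturbances (A2), the two notions coincide.
In these cases, i-IOSS is a one-step contraction property of an equivalent metric, and on subsets of $\R^n$ it has a smooth Lyapunov function with any prescribed linear rate.
For bounded state spaces, the metric leads to a contractive output injection on a Banach space.
Conditions that search only for Riemannian distances or for quadratic functions in lifted coordinates cannot certify every i-IOSS system, not even in the planar, globally Lipschitz, exponential case.

\end{document}
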